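# Tight Limits of Distributed Augmentation for Gaussian Classes in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmentation for class-imbalanced federated learning is often planned as if a synthetic sample were a real one. We determine when this is justified for Gaussian classes in dimension $d$ with unknown means and known covariance. For any real and synthetic counts, and any common bound on the information each client discloses, an explicit sum over clients decides, up to absolute constants, whether the augmented data can be made close to a real dataset. The lower bound covers all interactive protocols. It holds in relative entropy for tolerances up to $d$, and in total variation when each client may disclose at least one nat. For $K$ equally sized clients that each broadcast $\ell\gtrsim\log 2K$ bits, the largest synthetic fraction of a class at constant total variation error is

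$$\Theta\big(\min\{d^{-1/2},\ (Kd)^{-1/2}+\ell^{1/2}d^{-3/4}\}\big).$$

Thus $O(\sqrt d+\log K)$ bits per client are as useful as pooling all the data, up to a constant factor. The same law holds for every regular parametric family in the large-sample limit.

## I. Introduction

In federated learning (FL), a class is often plentiful at a few clients and scarce at the others. Augmentation fills the gaps with synthetic samples. The DAFL framework of Nair M, Jagadeesh and Datta [1] chooses an augmentation matrix $\mathbf A$ for a client-class count matrix $\mathbf N$ by evaluating imbalance measures and a convergence bound at $\mathbf N+\mathbf A$. This counts every synthetic sample as real. The authors leave sample quality outside their optimization, and they observe that heavy local augmentation overfits. We study which matrices $\mathbf A$ justify the substitution, and how much the clients must exchange to realize them.

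### A. Motivation

Three lines of work are relevant. The first allocates or shuffles synthetic data across clients [1]–[4]. It does not establish which allocations can be statistically faithful.

The second, and the closest to ours, is *sample amplification* [5], [6], which is connected to Le Cam's study of additional observations [7], [8]. It asks for an enlarged dataset within total variation $\epsilon$ of a real one. Any high-probability guarantee for real data, whether on training rounds or on minority-class F1-score, then transfers with an extra failure probability $\epsilon$. For Gaussian data, the largest synthetic fraction is $\Theta(d^{-1/2})$ [5]. These results assume that one party holds all the data.

The third is distributed estimation. Estimating a Gaussian mean at the pooled-data rate requires $\Omega(d)$ bits per client on average [9]–[11]. Amplification is easier than estimation, so these bounds do not apply to it.

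Two questions remain. (i) Which augmentations can a federation make statistically close to real data? (ii) How does the answer depend on what the clients send, and where should the synthetic samples be placed?

**Table I.** Scope of earlier work and of this paper.

| Work | Output close to real data | Many clients | Limited messages | Matching lower bound |
|---|---|---|---|---|
| Synthetic data in FL [1]–[4] | no | yes | no | no |
| Sample amplification [5], [6] | yes | no | no | yes |
| Distributed estimation [9]–[11] | not the goal | yes | yes | yes |
| This paper | yes | yes | yes | yes |

### B. Contributions

For a Gaussian class with arbitrary counts, we introduce an *augmentation load* $\Psi$. No interactive protocol is faithful when $\Psi$ exceeds a large constant (Theorem 1). One round suffices when $\Psi$ is below a small constant (Theorem 2).

These two theorems measure communication by disclosed information. Theorem 3 converts the protocol to bits, which gives the law in the abstract for equally sized clients. We also derive a criterion for the whole client-class table, an order-optimal allocation, and a large-sample extension to regular families. To our knowledge, these are the first matching bounds for sample amplification under communication constraints.

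## II. System Model for Distributed Augmentation

There are $K$ clients and $C$ classes. Until Section V we fix one class and omit its index. Client $k$ holds a dataset $D_k$ of $n_k\ge0$ real samples and must output $N_k=n_k+a_k\ge1$ samples, where $a_k\ge0$. Let $X_k$ be the mean of $D_k$, and put

$$n=\sum_kn_k,\qquad N=\sum_kN_k,\qquad q_k=\frac{N_k}{N},\qquad \lambda_k=\frac{a_k}{N_k}.$$

Thus $q_k$ is the client's share of the augmented class and $\lambda_k$ is its synthetic fraction.

A *protocol* consists of finitely many broadcasts, relayed by a server that holds no data. Public randomness and the earlier messages determine who speaks next. A client's messages and final output may also depend on its own data and private randomness. The output need not contain the real samples unchanged. We write $\Pi$ for the public randomness together with all messages.

The real samples are independent, with a law indexed by an unknown parameter $\theta$. We use the standard *rectangle property* [12]: given $\theta$ and $\Pi$, the clients' data and private randomness remain independent across clients. This holds because each message changes the conditional law of its speaker only.

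Let $Q_\theta$ be the joint law of all outputs, and let $P_\theta$ be the law of real datasets of sizes $N_1,\dots,N_K$. The *KL error* is $\sup_\theta\mathrm{KL}(Q_\theta\|P_\theta)$, and the *TV error* is $\sup_\theta\mathrm{TV}(Q_\theta,P_\theta)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## III. Fidelity Analysis

We make the following assumptions.

- **A1 (Gaussian class).** The samples have law $\mathcal N(\theta,I_d)$, with $\theta\in\mathbb R^d$ unknown.
- **A2 (Bounded disclosure).** For some $b>0$, the mutual information satisfies $I_\theta(D_k;\Pi)\le b$ nats for all $k$ and $\theta$.
- **A3 (Tolerance).** The tolerance $\delta$ satisfies $0<\delta\le d$. For statements about TV error we take $\delta=1$.

If every client sends at most $\ell$ bits, then A2 holds with $b=\ell$, by the chain rule and the rectangle property.

Define

$$\sigma=\sqrt{\delta/d},\qquad \rho=\min\{b/d,\ \sigma\},$$

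and the augmentation load

$$\Psi=\sum_k\psi_k,\qquad \psi_k=\min\left\{\frac{\lambda_k^2}{\sigma^2},\ \frac{q_k\lambda_k}{\rho},\ \frac{q_k\lambda_k^2}{\rho\sigma}\right\}.\tag{1}$$

The main tool limits how well a client can align its update with the sampling noise of the other clients.

**Lemma 1.** Assume A1 and A2, fix $\theta$, and suppose that every $n_k>0$. Let $\xi_k=\sqrt{n_k}(X_k-\theta)$, and let $V_k\in\mathbb R^d$ be any vector computed by client $k$ at the end of the protocol. For $\alpha\in\mathbb R^K$, put

$$H(\alpha)=\sum_{k\ne l}\alpha_l\langle\xi_l,V_k\rangle,\qquad M^2=\Big\|\sum_kV_k\Big\|^2+\sum_k\|V_k\|^2 .$$

Then, with $0/0=0$,

$$\mathbb E\big[H(\alpha)^2/M^2\big]\le(12b+4)\|\alpha\|^2.$$

If $\mathbb EM^2<\infty$, then also $|\mathbb EH(\alpha)|\le2\|\alpha\|\sqrt{b\,\mathbb EM^2}$.

*Proof.* See Appendix A.

The first bound needs no moment assumption on the outputs. This lets us handle TV error, under which a protocol may behave arbitrarily on an event of constant probability.

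**Theorem 1 (Converse).** There is an absolute constant $C_0$ such that, under A1–A3, $\Psi\le C_0$ in each of the following cases:

1. some protocol has KL error at most $\delta$;
2. $b\ge1$, $\delta=1$, and some protocol has TV error at most $0.9$.

*Proof.* See Appendix B.

**Remark 1.** Each term of (1) corresponds to a way of obtaining samples.

- In the first, a client works alone, and the errors of such clients accumulate.
- The messages carry about $\rho N$ samples' worth of information. In the second, a client uses its own part of this supply, one unit per added sample.
- In the third, many clients with $\lambda_k<\sigma$ reuse the same information. Their common error points in a random direction, so ordinary sampling fluctuations conceal it.

The third mechanism produces the exponent $3/4$.

## IV. Distributed Augmentation by Shared Shrinkage

### A. Problem Formulation

**Problem 1.** Given counts with a small load $\Psi$, construct a protocol that satisfies A2 and has KL error at most $\delta$.

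By sufficiency, as in [6], it is enough to produce means $Y_k$ that are jointly close to independent $\mathcal N(\theta,I/N_k)$ vectors. Each client must therefore lower the variance of its mean without creating detectable correlations between clients.

### B. Proposed Algorithm

Assume $\Psi>0$, since otherwise nothing is added. Partition the clients into $\mathcal K_1,\mathcal K_2,\mathcal K_3$ according to which term attains the minimum in (1). Put $\gamma_k=0$ on $\mathcal K_1$ and $\gamma_k=\lambda_k$ elsewhere. The $K\times K$ matrices $\Sigma_0$ and $R$ below are defined in Appendix C and do not depend on the data.

> **Algorithm 1: Shared shrinkage**
>
> *Phase 1: Disclosure*
>
> 1. Each client with $n_k>0$ broadcasts $U_k\sim\mathcal N\big(X_k,\ I/(\rho\sqrt\Psi\,n_k)\big)$.
> 2. Every client computes $\hat\theta=\sum_kn_kU_k/n$.
>
> *Phase 2: Augmentation*
>
> 3. Draw public vectors $\eta_1,\dots,\eta_K\in\mathbb R^d$. Independently for each coordinate, their $K$ entries have law $\mathcal N(0,I+R-\Sigma_0)$.
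> 4. Client $k$ sets $Y_k=(1-\gamma_k)X_k+\gamma_k\hat\theta+\eta_k/\sqrt{N_k}$.
> 5. Client $k$ recenters its real samples, if any, at a fresh $\mathcal N(0,I/n_k)$ point and appends $a_k$ fresh $\mathcal N(0,I)$ points. It translates all $N_k$ points so that their mean is $Y_k$, and outputs them.

**Theorem 2 (Achievability).** Assume A1 and A3, and let $\Psi\le1/64$. Then Algorithm 1 is well defined, satisfies A2, and has KL error at most $36\delta\Psi$. For $\delta=1$, its TV error is at most $\sqrt{18\Psi}$.

*Proof.* See Appendix C.

Multiplying every $\lambda_k$ by $t$, with the shares fixed, multiplies $\Psi$ by a factor between $t$ and $t^2$. Theorems 1 and 2 therefore determine the feasible synthetic fractions up to an absolute constant factor.

**Communication complexity.** The real-valued messages can be replaced by short bit strings, even though $\theta$ is unbounded.

**Theorem 3.** In the setting of Theorem 2, suppose that every $n_k\ge1$, and let $0<\epsilon<1/2$. At an additional TV error $\epsilon$, Algorithm 1 can be implemented in either of two ways.

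1. In one round, each client sends $O\big(\omega(b+\log(K/\epsilon))\big)$ bits, where $\omega=\max_kn_k/\min_kn_k$.
2. One client first sends $O(d\log(NKd/\epsilon))$ bits. Each client then sends $O(b+\log(K/\epsilon))$ bits.

*Proof.* See Appendix D.

## V. Consequences for Class-Imbalanced FL

The three corollaries assume A1 and are proved in Appendix E.

### A. Bits Versus Synthetic Samples

**Corollary 1.** There are absolute constants $c_1,C_1>0$ with the following property. Suppose that all clients have the same positive real count and the same synthetic fraction $\lambda$, and that each may send $\ell\ge C_1\log 2K$ bits. Put

$$\lambda^*=\min\{d^{-1/2},\ (Kd)^{-1/2}+\ell^{1/2}d^{-3/4}\}.$$

If $\lambda\le c_1\lambda^*$, a one-round protocol has TV error at most $0.05$. If $\lambda\ge C_1\lambda^*$, every protocol has TV error above $0.9$.

Within this range of $\ell$, communication gives no gain in order below $\sqrt d/K$ bits per client. The synthetic fraction then grows as $\sqrt\ell$, and it reaches the pooled-data limit at about $\sqrt d$ bits. Extra rounds improve only the constant.

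### B. Where to Augment

**Corollary 2.** Under A2 and A3, every allocation achievable with KL error $\delta$ satisfies

$$\frac1N\sum_ka_k\lesssim\sigma\|q\|_2+\sqrt{\rho\sigma}.$$

Conversely, every allocation with

$$\lambda_k\le\tfrac1{23}\big(\sigma q_k/\|q\|_2+\sqrt{\rho\sigma}\big)\quad\text{for all }k$$

is achievable. If $\sigma$ is below a small absolute constant, then in any achievable allocation the clients with $a_k\ge n_k$ receive $O(\rho N)$ samples in total.

Up to rounding, an order-optimal allocation therefore gives the most samples to the clients that already hold the most. Local balancing does the opposite. For $\delta=1$ and constant $b$, proportional augmentation supports a synthetic share of order $d^{-3/4}$. Clients that at least double their counts can receive a share of only $O(1/d)$.

### C. The Whole Client-Class Table

Let $\Psi^{(c)}(\delta_c)$ be the load of class $c$ at tolerance $\delta_c>0$, and define

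$$\Psi(\mathbf N,\mathbf A)=\inf_{\delta_1+\dots+\delta_C\le\delta}\ \max_c\Psi^{(c)}(\delta_c).$$

**Corollary 3.** Assume A3, and impose A2 for each class. If $\Psi(\mathbf N,\mathbf A)<1/64$, the whole table can be realized with KL error at most $\delta$. If any protocol achieves this error, then $\Psi(\mathbf N,\mathbf A)\le2C_0$, even when the protocol processes the classes jointly.

### D. Beyond Gaussian Classes

Call a family of densities $p_\theta$, with $\theta$ in an open subset of $\mathbb R^d$, *regular* if $\theta\mapsto\sqrt{p_\theta}$ is continuously differentiable into $L^2$, the Fisher information is nonsingular, and there is a $\sqrt m$-consistent estimator from $m$ samples. Examples are categorical distributions with full support and Gaussians with unknown mean and nonsingular covariance.

**Theorem 4.** Fix a regular family, $K$, $\ell\ge C_1\log2K$, and $\lambda\in(0,1)$. Each client holds $m$ samples, sends at most $\ell$ bits, and outputs $\lceil m/(1-\lambda)\rceil$ samples.

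1. If $\lambda\le c_1\lambda^*$, there are one-round protocols with $\limsup_{m\to\infty}\mathrm{TV}(Q_\theta,P_\theta)\le0.1$ for every $\theta$.
2. If $\lambda\ge C_1\lambda^*$, then for all large $m$ every protocol has TV error above $1/2$.

*Proof.* See Appendix F.

**Scope.** Our criterion concerns the output datasets, rather than the outputs jointly with the transcript. An augmentation that fails it may still help a particular learner. For strongly unequal counts, the bounds match in disclosed information, but we do not prove that they match in bits. The sharp TV converse for $b<1$ is also left open.

## Appendix

We repeatedly use the Donsker–Varadhan inequality $\mathbb E_Qf\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^f$.

### A. Proof of Lemma 1

The proof combines a score bound of the kind used in [11] with decoupling by a random subset [13, Ch. 6].

Let $s_l=\mathbb E[\xi_l\mid\Pi]$, and let $\kappa_l$ be the relative entropy of the conditional law of $\xi_l$ with respect to $\mathcal N(0,I)$. By A2, $\mathbb E\kappa_l\le b$. Apply Donsker–Varadhan to $\langle s_l,\cdot\rangle$, and to $\langle u,\cdot\rangle^2/4$ for a unit vector $u$. This gives

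$$\|s_l\|^2\le2\kappa_l,\qquad \mathbb E[\langle u,\xi_l\rangle^2\mid\Pi]\le4\kappa_l+2 .$$

By the rectangle property, $\mathbb E\langle s_k,s_l\rangle=\mathbb E\langle\xi_k,\xi_l\rangle=0$ for $k\ne l$.

Let $A$ be an independent, uniformly random subset of the clients. Put

$$\xi_A=\sum_{l\in A}\alpha_l\xi_l,\qquad s_A=\sum_{l\in A}\alpha_ls_l,\qquad V^A=\sum_{k\notin A}V_k .$$

Writing $\mathbb E_A$ for the average over $A$ alone, we have

$$H(\alpha)=4\,\mathbb E_A\langle\xi_A,V^A\rangle,\qquad \mathbb E_A\|V^A\|^2=M^2/4,\qquad \mathbb E\|s_A\|^2\le b\|\alpha\|^2 .$$

Let $u=V^A/\|V^A\|$, or a fixed unit vector if $V^A=0$. Given $A$ and $\Pi$, the vectors $\xi_l$ with $l\in A$ are independent of each other and of $V^A$. Splitting the second moment into squared mean and variance gives

$$\mathbb E\langle\xi_A,u\rangle^2\le\mathbb E\|s_A\|^2+\tfrac12(4b+2)\|\alpha\|^2\le(3b+1)\|\alpha\|^2 .$$

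By Cauchy–Schwarz, $H(\alpha)^2\le4M^2\,\mathbb E_A\langle\xi_A,u\rangle^2$, which proves the first bound. The same independence gives $\mathbb EH(\alpha)=4\,\mathbb E\langle s_A,V^A\rangle$, and Cauchy–Schwarz proves the second. ∎

### B. Proof of Theorem 1

We use only the error averaged over $\theta\sim\mathcal N(0,\tau^2I)$. Any sufficiently large $\tau$ works. The threshold depends on $d$, the counts and a lower bound on $\min\{b,\delta\}$, but not on the protocol. Steps 1–5 assume $b\le\sigma d$, so that $b=\rho d$.

**Step 1: Reduction to $n_k\ge N_k/2$.** Give client $k$ an observation with law $\mathcal N(\theta,I/n_k')$, where $n_k'=\max\{n_k,N_k/2\}$. The client can simulate $D_k$ privately, by adding noise to obtain the sample mean and then drawing the deviations from it. By data processing, A2 holds for the new observation. Each $\lambda_k$ becomes $\min\{\lambda_k,1/2\}$, so $\Psi$ falls by at most a factor of $4$.

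From now on, $n_k$ and $X_k$ refer to these observations. Let $Y_k$ be the mean of client $k$'s output, and put $Z_k=X_k-\theta$ and $Z_k'=Y_k-\theta$.

**Step 2: Weights.** Let $w_k=\sigma^2\psi_k/\lambda_k$, with $w_k=0$ if $\lambda_k=0$, and let $W=\sum_kw_k^2/n_k$. Recall that $\delta=\sigma^2d$ and $N/n_k\le2/q_k$. Then $d\sum_kw_k\lambda_k=\delta\Psi$. The three terms of (1) give, in order,

$$\sigma d\|w\|\le\delta\sqrt\Psi,\qquad Nb\,w_k/n_k\le2\delta,\qquad Nb\,\sigma d\,W\le2\delta^2\Psi.\tag{2}$$

Set

$$V_k=w_k(Y_k-X_k),\quad V=\sum_kV_k,\quad S=\sum_kn_kZ_k,\quad L=\sum_kw_kn_k\|Y_k-X_k\|^2 .$$

Consider the statistics

$$T_1(z)=\sum_kw_kn_k\|z_k\|^2,\qquad T_2(z)=\sum_{k\ne l}w_kw_l\langle z_k,z_l\rangle .$$

Let $\alpha_l=\sqrt{n_l}$ and $\alpha_l'=w_l/\sqrt{n_l}$, so that $\|\alpha\|^2\le N$ and $\|\alpha'\|^2=W$. With $H$ and $M$ as in Lemma 1, expansion gives

$$\begin{aligned}T_1(Z')-T_1(Z)&=L+2\langle S,V\rangle-2H(\alpha),\\ T_2(Z')-T_2(Z)&=M^2-2\sum_k\|V_k\|^2+2H(\alpha').\end{aligned}\tag{3}$$

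**Step 3: The term $\langle S,V\rangle$.** Condition on all observations and all protocol randomness, which fixes $V$ and $M$. Let $\bar X=\sum_kn_kX_k/n$. Under the posterior, $S=n(\bar X-\theta)$ is Gaussian with covariance at most $nI$ and mean $\mu=n\tau^{-2}\bar X/(n+\tau^{-2})$. For large $\tau$,

$$\mathbb E\|\mu\|^2\le\tau^{-4}d(\tau^2+1/n)\le Nb .$$

Since $\|V\|\le M$, it follows that

$$\mathbb E\big[\langle S,V\rangle^2/M^2\big]\le N(1+b),\qquad |\mathbb E\langle S,V\rangle|\le\sqrt{Nb\,\mathbb EM^2},\tag{4}$$

where the second bound applies when $\mathbb EM^2$ is finite.

**Step 4: Consequences of fidelity.** Let $G_k\sim\mathcal N(0,I/m_k)$ be independent, with $m_k\ge n_k$. The choice $m_k=n_k$ gives the law of $Z$, and $m_k=N_k$ gives the ideal law of $Z'$. We have $\mathbb ET_1(G)=d\sum_kw_kn_k/m_k$ and $\mathbb ET_2(G)=0$.

Each $T_i(G)$ is a sum of $d$ independent quadratic forms in standard Gaussian vectors. The matrix of each form has Frobenius norm at most $f_i$, where $f_1=\|w\|$ and $f_2=W$. Diagonalizing gives

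$$\operatorname{Var}T_i\le2df_i^2,\qquad \ln\mathbb Ee^{t(T_i-\mathbb ET_i)}\le2t^2df_i^2\quad\text{for }0\le t\le\frac1{4f_i}.$$

We claim that

$$\begin{gathered}T_1(Z')-T_1(Z)+\delta\Psi\lesssim\sigma d\|w\|,\qquad T_2(Z')-T_2(Z)\lesssim\sigma dW,\\ |\langle S,V\rangle|+|H(\alpha)|\lesssim\sqrt{Nb}\,M,\qquad |H(\alpha')|\lesssim\sqrt{bW}\,M,\end{gathered}\tag{5}$$

in the following sense for each case of the theorem.

*Case 1.* Replace every random term of (3) by its expectation, and $M$ by $\sqrt{\mathbb EM^2}$. By convexity and data processing, the law of $Z'$ has relative entropy at most $\delta$ with respect to its ideal law. In particular, its second moments are finite. Donsker–Varadhan with $t=\sigma/(4f_i)$ shows that $\mathbb ET_i(Z')$ exceeds its ideal value by at most $5\sigma df_i$. This gives the first line of (5). The second line follows from the expectation bounds in Lemma 1 and (4).

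*Case 2.* Here $\sigma d=\sqrt d$ and $b\ge1$. Apply Chebyshev's inequality to $T_1$ and $T_2$, under both the input law and the ideal output law. Apply Markov's inequality to $\langle S,V\rangle^2/M^2$, $H(\alpha)^2/M^2$ and $H(\alpha')^2/M^2$, using (4) and Lemma 1. Allow each of these seven bounds a failure probability of $0.01$. Passing from the ideal to the actual output law adds at most $0.9$. Hence (5) holds at some outcome, which we fix.

In both cases, (3) and (5) are now relations between numbers.

**Step 5: Combining the bounds.** The second identity in (3) gives

$$M^2\lesssim\sum_k\|V_k\|^2+\sigma dW+\sqrt{bW}\,M .$$

Since $b\le\sigma d$, this implies $M^2\lesssim\sum_k\|V_k\|^2+\sigma dW$. By (2), we have $Nb\sum_k\|V_k\|^2\le2\delta L$, and so

$$NbM^2\lesssim\delta L+\delta^2\Psi .$$

The first identity in (3) now gives

$$L+\delta\Psi\lesssim\delta\sqrt\Psi+\sqrt{Nb}\,M\lesssim\delta\sqrt\Psi+\sqrt{\delta L}.$$

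For any constant $\beta$, we have $\beta\sqrt{\delta L}\le L+\beta^2\delta/4$. Thus $\Psi\lesssim\sqrt\Psi+1$, and $\Psi$ is bounded by an absolute constant.

**Step 6: The case $b>\sigma d$.** Here $\rho=\sigma$. Merge the original clients into one client that sends nothing. Its synthetic fraction is $\bar\lambda=\sum_kq_k\lambda_k$. Apply Steps 1–5 to it with the disclosure bound $\delta$, which is at most $\sigma d$ and equals $1$ in Case 2. Its load is $\bar\lambda^2/\sigma^2$, so $\bar\lambda\lesssim\sigma$. By the second term of (1), the original load is at most $\bar\lambda/\sigma\lesssim1$. ∎

### C. Proof of Theorem 2

By the definition of the partition,

$$\sum_{\mathcal K_1}\lambda_k^2\le\sigma^2\Psi,\qquad \sum_{\mathcal K_2}q_k\lambda_k\le\rho\Psi,\qquad \sum_{\mathcal K_3}q_k\lambda_k^2\le\rho\sigma\Psi.\tag{6}$$

Since $\rho\le\sigma\le1$, Cauchy–Schwarz gives $\sum_kq_k\lambda_k\le3\sqrt\Psi\le3/8$, so $N\le2n$. On $\mathcal K_1$ we have $\lambda_k\le1/8$, and hence $a_k/n_k\le2\lambda_k$. A client with $n_k=0$ therefore lies outside $\mathcal K_1$, has $\gamma_k=1$, and does not use $X_k$.

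Each client discloses at most $\frac d2\ln(1+\rho\sqrt\Psi)\le b$ nats, so A2 holds.

Put $J=\rho\sqrt\Psi\,n$. Then $\hat\theta$ equals the pooled mean $\bar X$ plus independent $\mathcal N(0,I/J)$ noise. Let $\Sigma_0$ be the covariance matrix, in any one coordinate, of the $K$ centered Gaussian variables

$$\sqrt{N_k}\big((1-\gamma_k)X_k+\gamma_k\hat\theta-\theta\big).$$

Set $u_k=\sqrt{N_k}$ and $v_k=\gamma_k\sqrt{N_k}$. In each coordinate, $\operatorname{Cov}(X_k,\bar X)=\operatorname{Var}\bar X=1/n$. Hence, for $x\in\mathbb R^K$,

$$x^\top\Sigma_0x=\|x\|^2+\sum_{\mathcal K_1}\frac{a_k}{n_k}x_k^2-\sum_{\mathcal K_2\cup\mathcal K_3}\lambda_kx_k^2+\frac{2\langle u,x\rangle\langle v,x\rangle-\langle v,x\rangle^2}{n}+\frac{\langle v,x\rangle^2}{J}.$$

Let $v^{(j)}$ be the restriction of $v$ to $\mathcal K_j$. The last two terms sum to at most

$$\frac{J\langle u,x\rangle^2}{n^2}+\frac{2\langle v,x\rangle^2}{J}\le\frac{J\langle u,x\rangle^2}{n^2}+\frac{4\langle v^{(2)},x\rangle^2}{J}+\frac{4\langle v^{(3)},x\rangle^2}{J}.$$

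By Cauchy–Schwarz and (6),

$$\frac{4\langle v^{(2)},x\rangle^2}{J}\le\frac{4N\rho\Psi}{J}\sum_{\mathcal K_2}\lambda_kx_k^2\le\sum_{\mathcal K_2}\lambda_kx_k^2 .$$

Therefore $\Sigma_0\preceq I+R$, where

$$R=\operatorname{diag}\Big(\frac{a_k}{n_k}\Big)_{k\in\mathcal K_1}+\frac J{n^2}uu^\top+\frac4Jv^{(3)}v^{(3)\top}$$

and the diagonal matrix is zero outside $\mathcal K_1$. So Step 3 of the algorithm is well defined. By (6),

$$\|R\|_F\le2\sigma\sqrt\Psi+2\rho\sqrt\Psi+8\sigma\sqrt\Psi\le12\sigma\sqrt\Psi .$$

The $d$ coordinates of $\big(\sqrt{N_k}(Y_k-\theta)\big)_k$ are independent $\mathcal N(0,I+R)$ vectors. Since $R\succeq0$, their relative entropy with respect to the ideal law is

$$\frac d2\big(\operatorname{tr}R-\ln\det(I+R)\big)\le\frac d4\|R\|_F^2\le36\delta\Psi .$$

Deviations from a Gaussian sample mean are independent of that mean. Before the final translation, the points in Step 5 are therefore independent standard Gaussians, and they are independent of all the $Y_k$. Translating them to ideal means would give exactly $P_\theta$. Data processing proves the KL bound, and Pinsker's inequality gives the TV bound. ∎

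### D. Proof of Theorem 3

We use the sampling-and-hashing method of Braverman and Rao [14], with the Poisson representation of [15].

Suppose that a sender knows $x$, a receiver knows $y$, and $\|x-y\|^2/s^2\le r$. Let $f$ and $g$ be the densities of $\mathcal N(x,s^2I)$ and $\mathcal N(y,s^2I)$. Take a public unit-intensity Poisson process on $\mathbb R^d\times(0,\infty)$, and give each point an independent uniform $h$-bit label.

The sender selects the point $(U,T)$ that minimizes $T/f(U)$ and broadcasts its label. By the mapping theorem, $U$ has density $f$, and $T/f(U)$ is an independent standard exponential variable. The receiver lists the points $(u,t)$ with $t\le\Lambda g(u)$ and picks one with the announced label.

We have $\mathbb E[T/g(U)]=\int f^2/g\le e^r$, so the selected point is missing from the list with probability at most $e^r/\Lambda$. The list has expected size $\Lambda$, so another listed point has the same label with probability at most $\Lambda2^{-h}$. Take

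$$\epsilon_0=\frac{\epsilon}{6K^2},\qquad \Lambda=\frac{e^r}{\epsilon_0},\qquad h=\lceil\log_2(\Lambda/\epsilon_0)\rceil=O\big(r+\log(K/\epsilon)\big).$$

Decoding then fails with probability at most $2\epsilon_0$. One label serves all receivers.

*Part 1.* Use an independent process for each sender $k$, with $x=X_k$ and $s^{-2}=\rho\sqrt\Psi\,n_k$. Receiver $l$ uses $y=X_l$. The ratio $\|x-y\|^2/s^2$ is at most $\rho(1+\omega)$ times a $\chi_d^2$ variable. We have $\Pr(\chi_d^2>2d+3t)\le e^{-t}$ [16]. Thus

$$r=(1+\omega)\big(2b+3\ln(1/\epsilon_0)\big)$$

is valid except with probability $\epsilon_0$. By a union bound over pairs, all clients recover all the $U_k$ except with probability $\epsilon/2$. The selected $U_k$ have exactly the law required by Algorithm 1.

*Part 2.* Let client $1$ have the largest count. It first sends the coordinates of $\lfloor\sqrt{n_1}X_1\rfloor$ modulo a sufficiently large integer of order $\sqrt{n_1\ln(Kd/\epsilon)}$. Each coordinate of $\sqrt{n_1}(X_1-X_l)$ is a centered Gaussian with variance at most $2n_1$. Except with probability $\epsilon/2$, every client therefore recovers the integer vector by choosing the nearest one with the announced residues.

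This gives a common point $y$ with $\|y-X_1\|^2\le d/n_1$. For sender $k$, the ratio $\|X_k-y\|^2/s^2$ is now at most $\rho(4\chi_d^2+2d)$. The argument of Part 1 applies with $r=O(b+\log(K/\epsilon))$. ∎

### E. Proofs of the Corollaries

*Corollary 1.* With $\delta=1$ and $\beta=\min\{b,\sqrt d\}$, equation (1) becomes

$$\Psi=\min\{Kd\lambda^2,\ d\lambda/\beta,\ d^{3/2}\lambda^2/\beta\}.$$

Since $\beta/d\le\beta^{1/2}d^{-3/4}$, the load equals $1$ at $\lambda=\max\{(Kd)^{-1/2},\beta^{1/2}d^{-3/4}\}$. This value is $\Theta(\lambda^*)$ when $b=\Theta(\ell)$. For the converse, apply Theorem 1 with $b=\ell$. For achievability, apply Theorems 2 and 3 with $\omega=1$, $\epsilon=0.01$, and $b$ a sufficiently small constant multiple of $\ell$. ∎

*Corollary 2.* The bounds (6) hold for every allocation. With Cauchy–Schwarz, they give

$$\sum_kq_k\lambda_k\le\sigma\|q\|_2\sqrt\Psi+\rho\Psi+\sqrt{\rho\sigma\Psi}.$$

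The first claim follows from $\Psi\le C_0$ and $\rho\le\sqrt{\rho\sigma}$.

For the stated allocation, bound $\psi_k$ by its first term when $\sigma q_k/\|q\|_2\ge\sqrt{\rho\sigma}$, and by its third term otherwise. Then $\psi_k\le\frac4{529}(q_k^2/\|q\|_2^2+q_k)$. Hence $\Psi\le8/529<1/64$, and Theorem 2 applies.

Finally, $\lambda_k\ge1/2$ implies $\psi_k\ge\min\{1/(4\sigma^2),\,q_k\lambda_k/(2\rho)\}$. If $1/(4\sigma^2)>C_0$, the bound $\Psi\le C_0$ shows that these clients receive at most $2C_0\rho N$ samples. ∎

*Corollary 3.* For achievability, run Algorithm 1 independently for each class. The relative entropies add.

For the converse, draw the class means independently from the prior of Appendix B. Let $e_c$ be the average relative entropy of the output for class $c$. The ideal law is a product over classes, so $\sum_ce_c\le\delta$. Put $\delta_c=\max\{e_c,\delta/C\}\le d$.

Treat the other classes' means as public randomness and their data as private randomness. This gives a protocol for class $c$ that satisfies A2 and has average KL error at most $\delta_c$. By Appendix B, $\Psi^{(c)}(\delta_c)\le C_0$. Now $\sum_c\delta_c\le2\delta$, and halving a tolerance at most doubles each term of (1). Hence $\Psi(\mathbf N,\mathbf A)\le2C_0$. ∎

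### F. Proof of Theorem 4

The preceding proofs work through sample means. Corollary 1 therefore also applies when each client observes $\mathcal N(h,I)$ and must output $\mathcal N(h,(1-\lambda)I)$.

We use the following standard consequence of uniform local asymptotic normality [17, Ch. 2], [18]. Let $F$ denote the Fisher information, let $\theta_m\to\theta$, and let $h$ range over a bounded set. Consider $m_1$ samples at the parameter

$$\theta_m+F(\theta_m)^{-1/2}h/\sqrt m,$$

where $m/m_1\to t>0$. There are randomized maps, not depending on $h$, from these samples to $\mathcal N(h,tI)$ and back, whose TV errors tend to zero uniformly in $h$.

*Part 2.* Suppose that TV error $1/2$ is achieved for infinitely many $m$. Fix an interior parameter, and choose a ball of values of $h$ that has mass $0.9$ under the prior of Appendix B. Each client maps its Gaussian observation to $m$ samples, runs the assumed protocol, and maps its output back. This is an $\ell$-bit Gaussian protocol with average TV error at most $0.6+o(1)$. The averaged converse of Appendix B rules this out when $\lambda\ge C_1\lambda^*$.

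*Part 1.* Fix a slowly growing sequence of integers $B_m$, to be specified below. Partition $\mathbb R^d$ into cubes of side $B_m/\sqrt m$, using a public shift drawn uniformly from $\{0,\dots,B_m-1\}^d/\sqrt m$. Each client finds the cube that contains its own $\sqrt m$-consistent estimate.

For any fixed $r$, the probability that $\theta$ lies within $r/\sqrt m$ of a cube boundary is at most $d(2r+2)/B_m$. Since $B_m\to\infty$, all clients find the cube containing $\theta$ with probability tending to one, without communicating.

Each client uses the center of its cube as $\theta_m$. It maps its data to a Gaussian observation, runs the protocol of Corollary 1, and maps the result to $\lceil m/(1-\lambda)\rceil$ samples. The maps for each cube are chosen with TV error within $1/m$ of the best possible on that cube.

For constant $B_m$, the cited fact and a subsequence argument show that these errors tend to zero uniformly over cubes meeting any fixed compact subset of the parameter space. A diagonal argument over an exhaustion by compact sets gives $B_m\to\infty$ for which this still holds. For each $\theta$, the output is thus within $o(1)$ of the output obtained when the correct cube is supplied, and the latter has TV distance at most $0.05+o(1)$ from $P_\theta$. ∎
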